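# A Short Convergence Proof for the Shimizu–Aiyoshi Barrier Method for Stackelberg and Min–Max Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shimizu and Aiyoshi approximate a Stackelberg problem by moving the follower's constraints into a barrier term. Their main theorem says that, as the barrier parameter tends to zero, optimal solutions of the approximating problems accumulate only at Stackelberg solutions. This note proves the theorem in two short paragraphs, using only continuity, compactness, and one comparison inequality. The proof assumes continuous data, compact strategy sets, a unique response of the follower, and density of the strictly feasible points at both levels. These conditions follow from the original hypotheses; convexity and connectedness are not otherwise needed. The companion theorem for min–max problems is obtained under the same conditions.**

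## I. Introduction

The subject of this note is the convergence of the barrier method of Shimizu and Aiyoshi [11] for two-level problems in which the constraints of each player may involve the variables of both.

The method replaces the follower's problem by a barrier problem with parameter $r>0$, and lets the leader optimize against the resulting response. Theorem 1 of [11] justifies letting $r\to0$. Its proof consists of two $\epsilon$–$\delta$ arguments by contradiction and rests on four outside results. Three are taken from Hogan [5]: closedness of the follower's constraint map, openness of that map, and continuity of the exact response. The fourth is the convergence theorem for the one-level barrier method.

Loridan and Morgan later gave a general approximation scheme for Stackelberg problems [9], and treated interior penalties for regularized two-level problems [10]. The usual modern tool for such limits is epi-convergence [1], [8]. To use it here, one establishes a lower bound and recovery sequences at each level, and invokes a theorem on the convergence of minimizers. Explicit error bounds are known for the logarithmic barrier with a smooth, strongly convex follower [12], [7], [6], but these hypotheses do not cover the theorem of [11].

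The proof below needs no outside result of this kind, no set-valued map, and no recovery sequence. Two choices make this possible.

1. A minimizer is compared only with a *fixed, strictly feasible* point, which stays feasible under small perturbations. Other points are reached by density after the limit has been taken.
2. The exact response is treated as the member $r=0$ of the barrier family. One lemma then supplies the three convergence statements about responses that [11] obtains separately.

The ingredients are classical. Comparison with an interior point is the device of Fiacco and McCormick [4]. The role of dense strictly feasible points in stability goes back at least to Evans and Gould [3]. Continuity of the exact response is an instance of Berge's maximum theorem [2], [5], and the reduction of the leader's problem to convergence of the responses is from [11]. What is offered here is the arrangement. I know of no shorter proof, although I have seen [9] and [10] only in abstract and have not compared them line by line.

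## II. Formulation of the Stackelberg Problem

The leader chooses $x\in X\subset R^{n_1}$ and has objective $f_1$ and constraint function $g_1$. The follower chooses $y\in Y=\{y\in R^{n_2}\mid h_2(y)\le0\}$ and has objective $f_2$ and constraint function $g_2$. Vector inequalities are read componentwise. Put

$$c(x,y)=(g_2(x,y),h_2(y)),$$

$$S(x)=\{y\mid c(x,y)\le0\},\qquad S^\circ(x)=\{y\mid c(x,y)<0\}.$$

The follower's response $y^0(x)$, written $\check y(x)$ in [11], is the solution of

$$\min_y f_2(x,y)\quad\text{subject to } y\in S(x). \tag{1}$$

The Stackelberg problem is

$$\min_{x\in X} f_1(x,y^0(x))\quad\text{subject to } g_1(x,y^0(x))\le0. \tag{2}$$

We use the following assumptions, lettered as in [11].

a) For every $x\in X$, the set $S^\circ(x)$ is nonempty and has closure $S(x)$.

b) $f_2$, $g_2$, and $h_2$ are continuous.

c) $Y$ is compact.

d\*) For every $x\in X$, problem (1) has at most one solution.

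By a)–c), problem (1) has a solution, so $y^0(x)$ is well defined. Assumption d) of [11] asks that $f_2$ be strictly convex in $y$, that $g_2$ and $h_2$ be convex in $y$, and that the barrier be increasing and convex. It implies d\*), because a strictly convex function has at most one minimizer on a convex set.

## III. Convergence of the Barrier Approximation

Let $\phi$ be continuous on the open negative orthant, and put $B(x,y)=\phi(c(x,y))$ for $y\in S^\circ(x)$. As in [11], we require that $B\ge0$ and that $B(x,y)\to+\infty$ as $y$ approaches a point of $S(x)\setminus S^\circ(x)$. For $r>0$, the barrier problem is

$$\min_y\; f_2(x,y)+rB(x,y)\quad\text{subject to } y\in S^\circ(x). \tag{3}$$

Its sublevel sets are closed subsets of the compact set $S(x)$, so it has a solution. Let $y^r(x)$ be any solution; under assumption d) of [11] there is only one. The approximating problem for the leader is

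$$\min_{x\in X} f_1(x,y^r(x))\quad\text{subject to } g_1(x,y^r(x))\le0. \tag{4}$$

For every $r\ge0$ and $x\in X$, we have $y^r(x)\in S(x)$ and

$$f_2(x,y^r(x))\le f_2(x,z)+rB(x,z)\qquad\text{for all } z\in S^\circ(x). \tag{5}$$

For $r=0$ this follows from (1). For $r>0$ it follows from (3) by dropping the nonnegative term $rB(x,y^r(x))$.

**Lemma 1:** Assume a)–c) and d\*). If $r_k\ge0$, $r_k\to0$, and $x_k\to x$ in $X$, then $y^{r_k}(x_k)\to y^0(x)$.

*Proof:* The points $y_k=y^{r_k}(x_k)$ lie in the compact set $Y$. It therefore suffices to show that the limit $y$ of any convergent subsequence is $y^0(x)$. Along that subsequence, $c(x_k,y_k)\le0$ gives $y\in S(x)$. Fix $z\in S^\circ(x)$. For large $k$ we have $c(x_k,z)<0$, so (5) gives

$$f_2(x_k,y_k)\le f_2(x_k,z)+r_kB(x_k,z).$$

Since $B(x_k,z)\to B(x,z)<\infty$, it follows that $f_2(x,y)\le f_2(x,z)$. By a) and the continuity of $f_2$, this extends to all $z\in S(x)$. Hence $y=y^0(x)$ by d\*). ∎

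The remaining assumptions concern the leader.

e) $f_1$ and $g_1$ are continuous.

f\*) $X$ is compact.

g) The set $\{x\in X\mid g_1(x,y^0(x))<0\}$ has closure $\{x\in X\mid g_1(x,y^0(x))\le0\}$.

Assumption f) of [11] is f\*) together with connectedness of $X$. Thus assumptions a)–g) of [11] imply all of ours, and the following theorem contains Theorem 1 of [11].

**Theorem 1:** Assume a)–c), d\*), e), f\*), and g). Let $r_k>0$, $r_k\to0$, and let $x_k$ be an optimal solution of (4) with $r=r_k$. Then $\{x_k\}$ has an accumulation point, and every accumulation point solves the Stackelberg problem (2).

*Proof (Feasibility):* By Lemma 1 and e), the functions

$$F(r,x)=f_1(x,y^r(x)),\qquad G(r,x)=g_1(x,y^r(x))$$

on $[0,\infty)\times X$ are jointly continuous at every point $(0,x)$. Accumulation points exist and lie in $X$ by f\*). Let $\bar x$ be one, and pass to a subsequence with $x_k\to\bar x$. Then $G(r_k,x_k)\le0$ gives $G(0,\bar x)\le0$.

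*(Optimality):* Fix $x\in X$ with $G(0,x)<0$. For large $k$ we have $G(r_k,x)<0$, so $x$ is feasible for (4) and

$$F(r_k,x_k)\le F(r_k,x). \tag{6}$$

In the limit, $F(0,\bar x)\le F(0,x)$. By g) and the continuity of $F(0,\cdot)$, this extends to every feasible point $x$ of (2). ∎

*Remark 1:* In Lemma 1, the case $r_k>0$ is Corollary 1 of [11], the case $x_k\equiv x$ is the one-level barrier theorem for (1), and the case $r_k\equiv0$ is the continuity of the exact response. This is why none of them has to be quoted.

*Remark 2:* Like [11], Theorem 1 presupposes that the solutions $x_k$ exist. It is enough that $x_k$ be feasible for (4) and optimal to within $\epsilon_k$, where $0<\epsilon_k\to0$: one adds $\epsilon_k$ to the right side of (6). Such points exist for all large $k$ if (2) is feasible. Indeed, g) then provides a point with $G(0,x)<0$, this point is feasible for (4) when $k$ is large, and $f_1$ is bounded on $X\times Y$.

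## IV. An Application to the Min–Max Problem

Take $f_1=f$ and $f_2=-f$, so that (2) becomes a min–max problem. For this case, [11] keeps the barrier term in the leader's objective and uses the approximation

$$\min_{x\in X} V(r,x)\quad\text{subject to } g_1(x,y^r(x))\le0, \tag{7}$$

where

$$V(r,x)=\max_{y\in S^\circ(x)}\,[f(x,y)-rB(x,y)]\qquad (r>0).$$

The maximum is attained at $y^r(x)$. Set $V(0,x)=f(x,y^0(x))$.

**Lemma 2:** Assume a)–c) and d\*) with $f_2=-f$. If $r_k\ge0$, $r_k\to0$, and $x_k\to x$ in $X$, then $V(r_k,x_k)\to V(0,x)$.

*Proof:* Fix $z\in S^\circ(x)$. For large $k$ we have $z\in S^\circ(x_k)$, and hence

$$f(x_k,z)-r_kB(x_k,z)\le V(r_k,x_k)\le f(x_k,y^{r_k}(x_k)).$$

The right side tends to $V(0,x)$ by Lemma 1. The left side tends to $f(x,z)$, whose supremum over $z\in S^\circ(x)$ is $V(0,x)$ by a). ∎

**Theorem 2:** Let the assumptions of Theorem 1 hold with $f_1=f$ and $f_2=-f$. Let $r_k>0$, $r_k\to0$, and let $x_k$ be an optimal solution of (7) with $r=r_k$. Then $\{x_k\}$ has an accumulation point, and every accumulation point solves the min–max problem (2).

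*Proof:* By Lemma 2, $V$ is jointly continuous at every point $(0,x)$, and $V(0,\cdot)$ is the objective of (2). The proof of Theorem 1 therefore applies with $V$ in place of $F$. ∎

This contains Theorem 2 of [11], whose hypotheses are a)–g) of that paper written for $f_1=f$ and $f_2=-f$.

## V. Some Examples

Two examples show that g) and d\*) cannot simply be dropped from Theorem 1. In both, $g_2\equiv-1$ and $\phi(u)=-\sum_i 1/u_i$.

*Example 1:* Let $X=[0,1]$ and

$$h_2(y)=(-y,\,y-1),\qquad f_2=(y+1)^2,\qquad f_1=-x,\qquad g_1=xy.$$

Every assumption except g) holds. Since $y^0(x)=0$, all of $X$ is feasible for (2), and the solution is $x=1$. For $r>0$ we have $y^r(x)>0$, so the only feasible point of (4) is $x=0$.

*Example 2:* Let $X=[-1,1]$ and

$$h_2(y)=(-1-y,\,y-1),\qquad f_2\equiv0,\qquad f_1=x(1-3y^2),\qquad g_1\equiv-1.$$

Every $y\in[-1,1]$ solves (1), so d\*) fails. The barrier selects $y^r(x)=0$, and (4) has the solution $x=-1$ for every $r>0$. The leader's optimum, however, is $x=1$ if the follower breaks ties in the leader's favor, and $x=0$ if the follower breaks them against the leader.

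## VI. Conclusion

The convergence theorem of Shimizu and Aiyoshi follows from one step carried out at each level: fix a strictly feasible point, pass to the limit in the inequality that compares it with the minimizer, and extend by density. Their min–max theorem needs one further two-sided estimate. Convexity enters the convergence theory only as a sufficient condition for a unique response. Like the original theorems, the results concern global solutions and give no rate of convergence.

## References

[1] H. Attouch and R. J.-B. Wets, "Approximation and convergence in nonlinear optimization," in *Nonlinear Programming 4*, O. Mangasarian, R. Meyer, and S. Robinson, Eds. New York: Academic, 1981, pp. 367–394.

[2] C. Berge, *Topological Spaces*. Edinburgh: Oliver and Boyd, 1963.

[3] J. P. Evans and F. J. Gould, "Stability in nonlinear programming," *Oper. Res.*, vol. 18, no. 1, pp. 107–118, 1970.

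[4] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. New York: Wiley, 1968.

[5] W. W. Hogan, "Point-to-set maps in mathematical programming," *SIAM Rev.*, vol. 15, no. 3, pp. 591–603, 1973.

[6] T. Hong and P. Grigas, "A barrier-metric first-order method for linearly constrained bilevel optimization," arXiv:2605.11476, 2026.

[7] X. Jiang, J. Li, M. Hong, and S. Zhang, "A barrier function approach for bilevel optimization with coupled lower-level constraints: Formulation, approximation and algorithms," arXiv:2410.10670, 2024.

[8] P. Kall, "Approximation to optimization problems: An elementary review," *Math. Oper. Res.*, vol. 11, no. 1, pp. 9–18, 1986.

[9] P. Loridan and J. Morgan, "A theoretical approximation scheme for Stackelberg problems," *J. Optimiz. Theory Appl.*, vol. 61, no. 1, pp. 95–110, 1989.

[10] P. Loridan and J. Morgan, "ε-regularized two-level optimization problems: Approximation and existence results," in *Optimization* (Lecture Notes in Mathematics, vol. 1405). Berlin: Springer-Verlag, 1989, pp. 99–113.

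[11] K. Shimizu and E. Aiyoshi, "A new computational method for Stackelberg and min–max problems by use of a penalty method," *IEEE Trans. Automat. Contr.*, vol. AC-26, no. 2, pp. 460–466, 1981.

[12] I. Tsaknakis, P. Khanduri, and M. Hong, "An implicit gradient method for constrained bilevel problems using barrier approximation," in *Proc. IEEE Int. Conf. Acoust., Speech, Signal Processing*, 2023.
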